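\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Generic controllability with two commuting real inputs on split Lie groups and invariant orthants of bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study right invariant systems on a split real simple Lie group with finite center and rank at least two, with unrestricted controls in a split Cartan subalgebra. Suppose that two controls span a plane in general position and that no root component of the drift vanishes. We prove that the system is controllable if the group is not of type $A$ or $C$. On ${\rm Sl}(d,\R)$ it is controllable if and only if neither it nor its time reversal has a proper invariant cone in $\R^d$. Both statements fail for one input. For traceless bilinear systems with diagonal controls we also give a necessary and sufficient condition that involves only the signs of the drift. It holds for two controls whose joint eigenvalues form a convex polygon without parallel sides, if the off-diagonal entries of the drift are nonzero. It holds for every drift if the controls come from the first six powers of a diagonal matrix with distinct entries.
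\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 22E46, 20M20

\section{Introduction}

The subject of this paper is the controllability of the bilinear system
\begin{equation}
\dot x=(A+u_1B_1+\cdots+u_mB_m)x,\qquad x\in\R^d\setminus\{0\},\ u\in\R^m, \label{bil}
\end{equation}
where the matrices are traceless and the $B_i$ are diagonal. More generally, we consider the right invariant system
\begin{equation}
\dot g=(A+u_1B_1+\cdots+u_mB_m)g,\qquad g\in G,\ u\in\R^m. \label{grp}
\end{equation}
Here $G$ is a connected Lie group with finite center, its Lie algebra $\mathfrak g$ is split, simple and of rank $n\ge2$, and the $B_i$ lie in a split Cartan subalgebra $\mathfrak a$. The root decomposition of the drift is written $A=A_0+\sum_\alpha a_\alpha E_\alpha$, with $[E_\alpha,E_{-\alpha}]$ equal to the coroot $\alpha^\vee$.

The classical sufficient condition is due to Jurdjevic and Kupka \cite{JK1,JK2}. It was improved by Gauthier and Bornard \cite{GB} and by El Assoudi, Gauthier and Kupka \cite{EGK}. For one generic control $B\in\mathfrak a$ and a generic drift, it says that the system is controllable if $a_\beta a_{-\beta}<0$, where $\beta$ is the root that is largest on $B$. Even if it is applied to every combination of several controls, this test leaves undecided the open set of drifts with $a_\alpha a_{-\alpha}>0$ for all $\alpha$. Generic symmetric matrices belong to that set.

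Necessary conditions come from invariant sets. Sachkov \cite{Sac} described the invariant orthants of (\ref{bil}). He asked whether, under the rank condition, they are the only obstruction for a symmetric drift and one diagonal control with distinct entries. Do Rocio, San Martin and Santana \cite{RSS} studied invariant convex cones in $\R^d$. Castelani, Cossich, Santana and Viscovini \cite{CCSV} then proved that, under the rank condition, a system is controllable exactly when none of the spaces $\bigwedge^k\R^d$, $1\le k\le d-1$, contains a proper invariant cone. They also answered Sachkov's question negatively, with a system in $\R^4$ that has an invariant cone only for $k=2$. Two questions remain: which of these cones actually occur, and can they be detected from the coefficients?

Our main result, Theorem \ref{main}, shows that a second input removes almost all of them. Assume that the span of the controls contains a plane in general position and that all $a_\alpha$ are nonzero. For $m\ge2$, this holds on a Zariski open and dense subset of $\mathfrak g\times\mathfrak a^m$. We prove that (\ref{grp}) is then controllable, with no condition on signs, in the types
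\[B_n\ (n\ge3),\quad D_n\ (n\ge4),\quad E_6,\quad E_7,\quad E_8,\quad F_4,\quad G_2.\]
For ${\rm Sl}(d,\R)$ only $k=1$ and $k=d-1$ can occur, so the only obstructions are convex cones in $\R^d$ that are invariant in forward or in backward time. For ${\rm Sp}(2n,\R)$ only the last fundamental representation can occur. The list and the number of inputs are both sharp. With one regular input there is an open set of noncontrollable drifts in every type, and in the types $A$ and $C$ there is one for any number of inputs in $\mathfrak a$.

Our second result, Theorem \ref{signs}, is a finite criterion for (\ref{bil}). Call $A=(a_{ij})$ \textbf{obstructed} if it has one of the following properties.
\begin{itemize}
\item[(R)] $A$ is reducible, that is, the directed graph of its nonzero off-diagonal entries is not strongly connected.
\item[(O)] There are signs $\sigma_i=\pm1$ such that the numbers $\sigma_i\sigma_ja_{ij}$, $i\ne j$, are all nonnegative or all nonpositive. Equivalently, $A$ or $-A$ has an invariant orthant.
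\item[(C)] $a_{ij}a_{ji}\ge0$ for all $i\ne j$, and for each $i$ at most two indices $j\neq i$ satisfy $(a_{ij},a_{ji})\ne(0,0)$.
\end{itemize}
We prove, in two situations, that the system is controllable if and only if $A$ is not obstructed. In the first there are two controls, their joint eigenvalues are the vertices of a convex $d$-gon without parallel sides, and the entries of $A$ at antipodal pairs of vertices are nonzero. If all off-diagonal entries are nonzero, the criterion reduces to Sachkov's orthant test. In the second the drift is arbitrary, and the controls include the traceless parts of $D,D^2,\ldots,D^6$ for a diagonal $D$ with distinct entries. There the cyclic patterns (C), which include the example of \cite{CCSV}, are the only irreducible exceptions to the orthant test. For one input we do not obtain a criterion. We do show, for a control with distinct eigenvalue differences, that no other sign pattern forbids controllability (Theorem \ref{oneinput}).

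We now describe the main tool. When a control is used with large amplitude, its flow tends, after rescaling, to the projection onto a weight line. An invariant cone must therefore select one half of that line, and the drift relates the halves selected on different lines. With two inputs the control can be turned through a full circle. This produces enough lines to form a closed path along which the selection is reversed. The limits that we take in $\mathfrak g$ are those of Jurdjevic and Kupka. Our closed paths are related to the method of Dos Santos and San Martin \cite{DS}, who prove controllability by finding homotopically nontrivial cycles in invariant control sets. The fact that cyclic patterns preserve orthants in exterior powers is known (see San Martin \cite{SM} and the survey \cite{BDM}).

Section 2 fixes the notation and reduces controllability to the absence of cones. Section 3 develops the rules for the selected half-lines. Section 4 contains the theorem on two inputs and its sharpness, and Section 5 the criteria in terms of signs. The last section gives examples, two of which show the role of the geometric hypotheses.

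\section{Preliminaries}

In this section we recall what is needed about roots, cones and semigroups. For root systems we refer to \cite{Bou}.

Let $\mathfrak h\subset\mathfrak a$ be the span of $B_1,\ldots,B_m$. The \textbf{system semigroup} $S$ is generated by the elements $e^{t(A+H)}$ with $t\ge0$ and $H\in\mathfrak h$. The system (\ref{grp}) is \textbf{controllable} if $S=G$. The \textbf{rank condition} means that $A$ and $\mathfrak h$ generate $\mathfrak g$, and it implies ${\rm int}S\neq\emptyset$. Under this condition, (\ref{bil}) is controllable in $\R^d\setminus\{0\}$ if and only if $S={\rm Sl}(d,\R)$ (see \cite{RSS,ST}).

Under the rank condition, controllability does not depend on the choice of $G$. Indeed, if $S$ maps onto the adjoint group, then ${\rm int}S$ meets the finite center, so it contains the identity and $S=G$. Thus we may take $G$ inside the simply connected complex group. Then $G$ acts on the real \textbf{fundamental representations} $V_1,\ldots,V_n$, with highest weights $\omega_1,\ldots,\omega_n$. For $\mathfrak{sl}(d,\R)$ we have $V_k=\bigwedge^k\R^d$.

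Denote by $s_\alpha$ the reflection in a root $\alpha$. If all roots have the same length, we call all of them long. For a long root $\alpha$ we have
\begin{equation}
|\gamma(\alpha^\vee)|\le1\quad\mbox{for every root }\gamma\ne\pm\alpha. \label{long}
\end{equation}
The \textbf{extremal weights} of $V_k$ are the elements of the Weyl orbit of $\omega_k$. Their weight spaces are lines. Let $\lambda$ be extremal and let $\alpha$ be a root with $\lambda(\alpha^\vee)=-l\le0$. Then $\lambda+j\alpha$ is a weight only for $0\le j\le l$. Moreover, $E_\alpha^l$ maps the line of $\lambda$ onto the line of $s_\alpha\lambda=\lambda+l\alpha$, and $E_{-\alpha}^l$ maps it back.

By a \textbf{cone} we mean a closed convex cone $W\subset V_k$ different from $\{0\}$ and from $V_k$. It is \textbf{pointed} if $W\cap-W=\{0\}$ and \textbf{generating} if $W-W=V_k$. Put
\[\LL(W)=\{X\in\mathfrak g;\ e^{tX}W\subset W\mbox{ for all }t\ge0\}.\]
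This set is closed and, by the Lie product formula, stable under nonnegative linear combinations. It is also stable under ${\rm Ad}(e^{tH})$, $t\in\R$, whenever $\pm H\in\LL(W)$. In particular, $W$ is $S$-invariant if and only if $\LL(W)$ contains $A$ and $\mathfrak h$. The subspaces $W\cap-W$ and $W-W$ are invariant under $\LL(W)$. Since $V_k$ is irreducible, \emph{$W$ is pointed and generating as soon as $\LL(W)$ generates $\mathfrak g$.}

Let $\Theta(S)$ be the set of indices $k$ such that $V_k$ contains an $S$-invariant cone. For ${\rm Sl}(d,\R)$, under the rank condition, this set is the flag type of $S$, and the next proposition is proved in \cite{CCSV}. The same idea works for the other groups. We use the following theorem of San Martin and Tonelli \cite{ST} (see also \cite[Theorem 1.1]{DSU}): if $S\ne G$ has nonempty interior, then in some flag manifold $G/P$, with $P\neq G$, the invariant control set of $S$ lies in an open Bruhat cell.

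\begin{proposition}\label{cones}
Under the rank condition, $S=G$ if and only if $\Theta(S)=\emptyset$.
\end{proposition}

\begin{proof}
Suppose that $S\ne G$. Project the above control set to a minimal flag manifold, which is the orbit of the highest weight line in some $\mathbb P(V_k)$. An open cell of that orbit is defined by $f\ne0$ for a linear functional $f$. Hence there is a vector $v$ with $f(v)>0$ and $f(gv)\ne0$ for all $g\in S$. As $S$ is connected and contains the identity, $f$ is positive on $Sv$. So $Sv$ generates an invariant cone.

Suppose now that $S=G$ and that $W\subset V_k$ is an invariant cone. Take $H\in\mathfrak a$ regular and dominant. As $W$ is generating, the limit of $e^{-t\omega_k(H)}e^{tH}x$ is a highest weight vector in $W$ for some $x\in W$. For the $k$-th simple root $\alpha$, the element $\exp\pi(E_\alpha-E_{-\alpha})$ changes the sign of this vector. This is impossible, because $W$ is pointed.
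\end{proof}

\section{Cones and signed weights}

Throughout this section $W\subset V_k$ is a pointed and generating cone with $A\in\LL(W)$. For an extremal weight $\lambda$, let $P_\lambda$ be the projection onto its line along the other weight spaces. We say that $\lambda$ is \textbf{signed} if $P_\lambda W\subset W$. In this case $P_\lambda W$ is a half-line, and it is the intersection of $W$ with the line of $\lambda$. Hence we can write $P_\lambda x=f_\lambda(x)v_\lambda$, where $v_\lambda\in W$ and the functional $f_\lambda$ is nonnegative on $W$.

The first lemma provides signed weights.

\begin{lemma}\label{produce}
Let $H\in\mathfrak a$ satisfy $\pm H\in\LL(W)$, and let $\beta$ be a root.
\begin{itemize}
\item[i)] If $\lambda(H)>\mu(H)$ for every weight $\mu\ne\lambda$ of $V_k$, then the weight $\lambda$ is signed.
\item[ii)] If $\beta(H)>\alpha(H)$ for every root $\alpha\ne\beta$, then $a_\beta E_\beta\in\LL(W)$.
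\item[iii)] If $\LL(W)$ contains nonzero multiples $X$ of $E_\beta$ and $Y$ of $E_{-\beta}$, then $s_\beta$ preserves the set of signed weights.
\end{itemize}
\end{lemma}

\begin{proof}
As $t\to+\infty$ we have $e^{-t\lambda(H)}e^{tH}\to P_\lambda$ and $e^{-t\beta(H)}{\rm Ad}(e^{tH})A\to a_\beta E_\beta$. This proves (i) and (ii).

For (iii), let $\lambda$ be signed and suppose that $\mu=s_\beta\lambda\ne\lambda$. Exchanging $\beta$ and $-\beta$ if necessary, we have $\mu=\lambda+l\beta$ with $l>0$. The limits
\[v=\lim_{t\to+\infty}l!\,t^{-l}e^{tX}v_\lambda=X^lv_\lambda,\qquad f=\lim_{t\to+\infty}l!\,t^{-l}f_\lambda\circ e^{tY}=f_\lambda\circ Y^l\]
show that $v\in W$ and that $f\ge0$ on $W$. The vector $v$ spans the line of $\mu$. The functional $f$ is nonzero on this line and vanishes on the other weight spaces. Thus $f(v)>0$, and $P_\mu x=f(x)v/f(v)$ belongs to $W$ for all $x\in W$.
\end{proof}

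Next we see how the drift relates two selected half-lines. Note that $a_\alpha E_\alpha$ is not assumed to belong to $\LL(W)$.

\begin{lemma}\label{rule}
Let $\lambda$ and $\mu=s_\alpha\lambda=\lambda+l\alpha$ be signed, with $l\ge0$ and $a_\alpha\ne0$. Suppose that $\alpha$ is long or that $l\le1$. Then $(a_\alpha E_\alpha)^lv_\lambda$ is a positive multiple of $v_\mu$.
\end{lemma}

\begin{proof}
A sum of at most $l$ roots equals $l\alpha$ only if it has $l$ terms, all equal to $\alpha$. This is clear for $l\le1$, and for long $\alpha$ it follows from (\ref{long}). Therefore, for $t\ge0$,
\[0\le f_\mu(e^{tA}v_\lambda)=\frac{t^l}{l!}f_\mu\big((a_\alpha E_\alpha)^lv_\lambda\big)+O(t^{l+1}).\]
The leading coefficient is not zero, so it is positive.
\end{proof}

We apply this rule inside a subalgebra of type $A_2$. Let $\gamma$, $\delta$ and $\gamma+\delta$ be long roots. Identify the subalgebra generated by $E_{\pm\gamma},E_{\pm\delta}$ with $\mathfrak{sl}(3,\R)$, in such a way that the matrix units $E_{12}$ and $E_{23}$ belong to the roots $\gamma$ and $\delta$. Write $a_{ij}E_{ij}$ for the six corresponding components of $A$. Assume that they are nonzero and put
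\[\varepsilon={\rm sign}(a_{12}a_{23}a_{31}).\]
The following proposition is the main result of the section.

\begin{proposition}\label{triangle}
Let $\lambda$ be an extremal weight with $p=\lambda(\gamma^\vee)\ge0$ and $q=\lambda(\delta^\vee)\ge0$. Suppose that every weight in its orbit under $\langle s_\gamma,s_\delta\rangle$ is signed. If $p$ is odd, then $\varepsilon=1$. If $q$ is odd, then $\varepsilon=-1$.
\end{proposition}

\begin{proof}
The vector $v_\lambda$ is annihilated by $E_\gamma$ and $E_\delta$, so it generates an irreducible $\mathfrak{sl}(3,\R)$-module of highest weight $(p,q)$. Realize this module in ${\rm Sym}^p\R^3\otimes{\rm Sym}^q(\R^3)^*$. The lines of the weights in the orbit of $\lambda$ are then spanned by the vectors $x_{ij}=e_i^p\otimes(e_j^*)^q$, $i\ne j$.

Let $\tau_{ij}$ be the sign of $a_{ij}$ and let $\{i,j,l\}=\{1,2,3\}$. Up to positive factors, the operators $(a_{li}E_{li})^p$, $(a_{jl}E_{jl})^q$ and $(a_{ji}E_{ji})^{p+q}$ act by
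\[x_{ij}\mapsto\tau_{li}^p\,x_{lj},\qquad x_{ij}\mapsto(-\tau_{jl})^q\,x_{il},\qquad x_{ij}\mapsto\tau_{ji}^p(-\tau_{ji})^q\,x_{ji}.\]
By Lemma \ref{rule}, each of these moves takes the selected half-line to the selected half-line. So the product of the signs along any closed path of moves is $1$.

Suppose that $p$ or $q$ is odd. A move of the first or second kind, followed by the reverse move, shows that $\tau_{ij}=\tau_{ji}$ for all $i\ne j$. The closed paths
\[x_{13}\to x_{23}\to x_{32}\to x_{12}\to x_{13},\qquad x_{13}\to x_{12}\to x_{21}\to x_{23}\to x_{13}\]
then give $\varepsilon^p=1$ and $(-\varepsilon)^q=1$, respectively.
\end{proof}

\section{Cones and controllability with two inputs}

In this section we prove the main theorem and show that it is sharp. A plane $\mathfrak p\subset\mathfrak a$ is \textbf{in general position} if any two nonproportional roots have linearly independent restrictions to $\mathfrak p$. For the plane spanned by two diagonal matrices $B_1,B_2$, this means that the points
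\begin{equation}
b_i=\big((B_1)_{ii},(B_2)_{ii}\big)\in\R^2,\qquad i=1,\ldots,d, \label{points}
\end{equation}
are distinct and that no two of the segments joining them have the same direction.

\begin{theorem}\label{main}
Let $\mathfrak g$ be split, simple and of rank $n\ge2$. Suppose that $\mathfrak h\subset\mathfrak a$ contains a plane in general position and that $a_\alpha\ne0$ for every root $\alpha$. Then the rank condition holds, and we have the following.
\begin{itemize}
\item[i)] If $\mathfrak g$ is of type $B_n$ $(n\ge3)$, $D_n$ $(n\ge4)$, $E_6$, $E_7$, $E_8$, $F_4$ or $G_2$, the system is controllable.
\item[ii)] If $\mathfrak g=\mathfrak{sl}(d,\R)$, then $\Theta(S)\subset\{1,d-1\}$. The system is controllable if and only if neither $S$ nor $S^{-1}$ has an invariant cone in $\R^d$.
\item[iii)] If $\mathfrak g=\mathfrak{sp}(2n,\R)$, then $\Theta(S)\subset\{n\}$. The system is controllable if and only if $S$ has no invariant cone in $V_n\subset\bigwedge^n\R^{2n}$.
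\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathfrak p$ be the plane. The restrictions of the roots to $\mathfrak p$ are nonzero and distinct. Hence the Lie algebra generated by $A$ and $\mathfrak p$ contains every $a_\alpha E_\alpha$, and the rank condition holds. The space $\bigwedge^{d-1}\R^d$ is dual to $\R^d$, so its $S$-invariant cones are the duals of the $S^{-1}$-invariant cones in $\R^d$. In view of Proposition \ref{cones}, it suffices to take an $S$-invariant cone $W\subset V_k$, with $k\ne1,n$ in type $A_n$ and $k\ne n$ in type $C_n$, and to reach a contradiction.

The unit circle of $\mathfrak p$ crosses the root hyperplanes one at a time. It passes through Weyl chambers $C_j$, $j\in\mathbb Z/2N$, where $N$ is the number of positive roots, and
\[C_{j+N}=-C_j,\qquad C_{j+1}=s_{\gamma_j}C_j,\]
with $\gamma_j$ a simple root for $C_j$. Let $\beta_j$ be the highest root and $\lambda_j$ the highest weight of $V_k$, both with respect to $C_j$. Then
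\[\beta_{j+N}=-\beta_j,\qquad\gamma_{j+N}=-\gamma_j,\qquad\beta_{j+1}=s_{\gamma_j}\beta_j,\qquad\lambda_{j+1}=s_{\gamma_j}\lambda_j.\]
Since $\lambda_j$ is a fundamental weight, $\lambda_j(\gamma_j^\vee)$ is $0$ or $1$. Let $\Gamma$ be the group generated by the reflections $s_{\beta_j}$. The three parts of Lemma \ref{produce} show that
\begin{equation}
\mbox{all the weights in the orbits $\Gamma\lambda_j$ are signed.} \label{orbits}
\end{equation}

Assume first that $\mathfrak g$ is not of type $C_n$. In type $A_n$ the highest root is $\omega_1+\omega_n$. In the types listed in (i) it is the fundamental weight of a long simple root \cite{Bou}. So whenever $\beta_{j+1}\ne\beta_j$, the root $\gamma_j$ is long and
\begin{equation}
\beta_j(\gamma_j^\vee)=1,\qquad\gamma_j=\beta_j-\beta_{j+1}=s_{\beta_{j+1}}\beta_j. \label{step}
\end{equation}
This happens for some $j$, because $\beta_N=-\beta_0$. Let $\Psi$ be the union of the orbits $\Gamma\beta_j$. It is a symmetric set of long roots whose reflections belong to $\Gamma$, and it contains the roots $\gamma_j$ occurring in (\ref{step}). It follows that $\Gamma$ is transitive on $\Psi$, and that for each $\gamma\in\Psi$ there is $\alpha\in\Psi$ with $\gamma(\alpha^\vee)=1$.

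The positive integer $c=\lambda_j(\beta_j^\vee)$ does not depend on $j$. We distinguish two cases according to its parity, and then treat type $C_n$.

\medskip\noindent\textbf{Case 1:} $c$ is odd. Fix $j$ with $\beta_{j+1}\ne\beta_j$, and put $\gamma=\gamma_j$ and $\delta=\beta_{j+1}$. We claim that $\lambda_j(\gamma^\vee)=0$. Otherwise $\gamma$ is the $k$-th simple root for $C_j$, and by (\ref{step}) the weight $\omega_k$ occurs in the highest root. In type $A_n$ this means $k\in\{1,n\}$, which was excluded. In the other types it means $\lambda_j=\beta_j$, and so $c=2$. This proves the claim. The same argument at the index $j+N$ gives $\lambda_{j+N}(\gamma^\vee)=0$.

Since $\gamma^\vee+\delta^\vee=\beta_j^\vee$, the values of $\lambda_j$ on $(\gamma^\vee,\delta^\vee)$ are $(0,c)$ and those of $\lambda_{j+N}$ are $(0,-c)$. Hence the values of $s_\gamma s_\delta\lambda_{j+N}$ are $(c,0)$. By (\ref{orbits}) we can apply Proposition \ref{triangle} to $\lambda_j$ and to $s_\gamma s_\delta\lambda_{j+N}$, with the same roots $\gamma,\delta$. We obtain both $\varepsilon=-1$ and $\varepsilon=1$.

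\medskip\noindent\textbf{Case 2:} $c$ is even. We first show that $\lambda_j(\alpha^\vee)$ is odd for some $j$ and some $\alpha\in\Psi$. Suppose not. If $\lambda_{j+1}\ne\lambda_j$, then $\gamma_j=\lambda_j-\lambda_{j+1}$ is even on every $\alpha^\vee$ with $\alpha\in\Psi$. So $\gamma_j\notin\Psi$, and by (\ref{long}) it vanishes on all these coroots. Thus $\lambda_j(\beta_0^\vee)$ does not depend on $j$. But it equals $c$ for $j=0$ and $-c$ for $j=N$.

Fix an index $j$ for which an odd value occurs. Let $\Lambda$ be the additive group generated by the roots of $\Psi$ that are not orthogonal to $\beta_j$. Every $s_\alpha$ with $\alpha\in\Psi$ preserves $\Lambda$. In fact, if $\alpha$ is orthogonal to $\beta_j$, then $s_\alpha$ permutes the generators, and otherwise $\alpha\in\Lambda$. By transitivity, $\Psi\subset\Lambda$. On long roots, $\alpha\mapsto\lambda_j(\alpha^\vee)$ is the restriction of a linear function, so it is odd on some generator $\gamma$ of $\Lambda$.

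As $c$ is even, $\gamma\ne\pm\beta_j$. Changing its sign, we may suppose $\gamma(\beta_j^\vee)=1$. Put $\delta=\beta_j-\gamma=s_\gamma\beta_j\in\Psi$. The roots $\gamma$ and $\delta$ are positive on $\beta_j^\vee$, so they are positive roots for $C_j$. Therefore $p=\lambda_j(\gamma^\vee)$ and $q=\lambda_j(\delta^\vee)=c-p$ are nonnegative, and both are odd. By (\ref{orbits}), this contradicts Proposition \ref{triangle}.

\medskip\noindent\textbf{Case 3:} $\mathfrak g=\mathfrak{sp}(2n,\R)$ and $k<n$. We use induction on $k$, for all $n>k$ at once. In a symplectic basis $e_1,\ldots,e_n,e_{-1},\ldots,e_{-n}$ of weight vectors, write
\begin{equation}
A=\left[\begin{array}{cc}U&R\\T&-U^\top\end{array}\right],\qquad R=R^\top,\quad T=T^\top. \label{sp}
\end{equation}

Let $k=1$. Here $\lambda_{j+N}=-\lambda_j$, and two consecutive weights $\lambda_j$ are equal or differ by a short root. So for some $r\ne s$ the weights of the four vectors $e_{\pm r},e_{\pm s}$ are signed. Choose signs with $\sigma_ie_i\in W$ for these vectors. By Lemma \ref{rule}, the numbers
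\[\sigma_r\sigma_sU_{rs},\qquad-\sigma_{-r}\sigma_{-s}U_{rs},\qquad\sigma_r\sigma_{-s}R_{rs},\qquad\sigma_s\sigma_{-r}R_{rs}\]
are positive. But their product is $-U_{rs}^2R_{rs}^2$.

Let $k\ge2$ and put $\beta=\beta_0$. Number the basis so that $\beta$ is twice the weight of $e_1$. The centralizer of $\beta^\vee$ is $\R\beta^\vee\oplus\mathfrak g'$, with $\mathfrak g'=\mathfrak{sp}(2n-2,\R)$. The module $V_k$ is the primitive part of $\bigwedge^k\R^{2n}$, and $\beta^\vee$ acts on it with eigenvalues $0,\pm1$. The eigenspace for $1$ is $V'=e_1\wedge V'_{k-1}$, where $V'_{k-1}$ is the $(k-1)$-th fundamental representation of $\mathfrak g'$. Let $P$ be the spectral projection onto $V'$.

The elements $X=a_\beta E_\beta$ and $Y=a_{-\beta}E_{-\beta}$ belong to $\LL(W)$ and have square zero on $V_k$. So $X=\lim_{t\to+\infty}t^{-1}e^{tX}$ maps $W$ into itself, and the same holds for $Y$. As $(XY)^2=(a_\beta a_{-\beta})^2P$, we get $PW\subset W$. Hence $W'=PW=W\cap V'$ is a pointed and generating cone in $V'$. For $Z\in\LL(W)$ and $t\ge0$, it is preserved by
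\[\lim_{r\to\infty}\big(Pe^{tZ/r}P\big)^r\big|_{V'}=e^{tPZP}\big|_{V'}.\]
On $V'$, the operator $PZP$ differs by a scalar from the component of $Z$ in $\mathfrak g'$. Thus $\LL(W')\subset\mathfrak g'$ contains the components of $A$ and of $\mathfrak p$. The roots of $\mathfrak g'$ vanish on $\beta^\vee$ and $n-1\ge2$, so these components satisfy the hypotheses of the theorem. This contradicts the inductive hypothesis.
\end{proof}

\begin{remark}
The types $A$ and $C$ are true exceptions, even for $\mathfrak h=\mathfrak a$. In type $A$, a drift with positive off-diagonal entries leaves the positive orthant invariant. In type $C$, if $R$ and $T$ in (\ref{sp}) are positive definite, then $x^\top y$ increases along every nonzero trajectory $(x,y)$ in $\R^n\times\R^n$. Both conditions are open.
\end{remark}

The next result shows that the second input is needed in every type.

\begin{proposition}\label{sharp}
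Let $B\in\mathfrak a$ be regular and let $\beta$ be the root that is largest on $B$. If $A$ is close enough to $E_\beta+E_{-\beta}$, then $\dot g=(A+uB)g$ is not controllable.
\end{proposition}

\begin{proof}
We build an invariant set in the adjoint representation. Normalize $\beta(B)=1$ and put $E=E_\beta$, $F=E_{-\beta}$. Write the elements of the subalgebra generated by $E,F$ as $pE-r\beta^\vee-qF$. Along ${\rm ad}E$ we have $(\dot p,\dot r,\dot q)=(2r,q,0)$, and along ${\rm ad}F$ we have $(\dot p,\dot r,\dot q)=(0,p,2r)$.

By (\ref{long}), the Killing orthogonal of this subalgebra is a sum of trivial modules and of the modules $\R E_\gamma+\R E_{\gamma-\beta}$ with $\gamma(\beta^\vee)=1$. Choose on it coordinates $y_i$ adapted to this sum, which $e^{t\,{\rm ad}B}$ multiplies by $e^{t\nu_i}$. Note that $|\nu_i|<1$. In each two-dimensional module we scale the coordinates $y_+,y_-$ so that $(\dot y_+,\dot y_-)$ is $(y_-,0)$ along ${\rm ad}E$ and $(0,y_+)$ along ${\rm ad}F$. Here $\nu_+>0>\nu_-$.

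On the set $p,q>0$ define
\[s=\frac12\log\frac pq,\qquad\rho=\frac r{\sqrt{pq}},\qquad w_i=\frac{y_i}{p^{(1+\nu_i)/2}q^{(1-\nu_i)/2}}.\]
Choose $\eta\in(0,1)$ with $(1+|\nu_\pm|)(1-\eta)>1$ for all the two-dimensional modules, and let
\[\Omega=\{p>0,\ q>0,\ |\rho-1|\le\eta,\ |w_i|\le1\mbox{ for all }i\}.\]
The functions $\rho,w_i$, and hence $\Omega$, are invariant under $e^{t\,{\rm ad}B}$ and under positive scalars. On the compact slice $\Omega_1=\Omega\cap\{p=q=1\}$ the derivatives are
\[\begin{array}{llll}
\mbox{along }{\rm ad}E:&\dot s=\rho,&\dot\rho=1-\rho^2,&\dot w_i=\dot y_i-(1+\nu_i)\rho w_i,\\
\mbox{along }{\rm ad}F:&\dot s=-\rho,&\dot\rho=1-\rho^2,&\dot w_i=\dot y_i-(1-\nu_i)\rho w_i.
\end{array}\]
So both fields strictly decrease $|\rho-1|$ where it equals $\eta$. By the choice of $\eta$, they also strictly decrease $|w_i|$ where it equals $1$.

Every point of $\Omega$ is a positive multiple of $e^{s\,{\rm ad}B}x$ with $x\in\Omega_1$. At that point, the derivatives of $s,\rho,w_i$ along ${\rm ad}A$ equal their derivatives at $x$ along the field of
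\[e^{-s\,{\rm ad}B}A=e^{-s}E+e^sF+O(\epsilon e^{|s|}),\qquad\epsilon=\|A-E-F\|.\]
For small $\epsilon$, the above strict inequalities therefore hold along ${\rm ad}A$ for all $s$, and $s\dot s<0$ when $|s|\ge1$. A trajectory of ${\rm ad}A$ starting in $\Omega$ thus remains in $\Omega$, with $s$ bounded, as long as $p,q>0$. Its direction stays in a compact subset of $\{p,q>0\}$, so it remains in $\Omega$ forever.

By the Lie product formula, ${\rm cl}\,\Omega$ is $S$-invariant. It is not $G$-invariant, because $r>0$ on $\Omega$ and $\exp\frac\pi2(E-F)$ changes the sign of $r$.
\end{proof}

\begin{remark}
The pair $E_\beta,E_{-\beta}$ can be replaced by $-E_\beta,-E_{-\beta}$. So every choice of signs for the $a_\alpha$ with $a_\beta a_{-\beta}>0$ is realized by a noncontrollable system with one input. In this sense the sign condition of Jurdjevic and Kupka cannot be improved.
\end{remark}

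\section{Invariant orthants and sign patterns}

In this section $\mathfrak g=\mathfrak{sl}(d,\R)$ with $d\ge3$, and we replace cones by a condition that can be read from the entries of $A$. The weights of $\bigwedge^k\R^d$ are all extremal. They correspond to the $k$-subsets $I\subset\{1,\ldots,d\}$, with basis vectors $e_I$ and projections $P_I$, so we speak of signed subsets. We start with the known direction (see \cite{Sac,SM}).

\begin{lemma}\label{necessary}
Suppose that $A$ satisfies {\rm(R)}, or that $A$ is obstructed and the rank condition holds. Then (\ref{bil}) is not controllable.
\end{lemma}

\begin{proof}
Under (R) there is an invariant coordinate subspace. Under (O), $S$ or $S^{-1}$ preserves an orthant. If $A$ is irreducible and satisfies (C), its undirected graph is a path or a cycle. After permuting the coordinates and changing their signs, we have $a_{i,i+1},a_{i+1,i}\ge0$, and the only other off-diagonal entries that can be nonzero are $a_{1d},a_{d1}$. If these two are nonnegative, (O) holds. Otherwise both are nonpositive. Since $E_{1d}(e_i\wedge e_d)=-e_1\wedge e_i$ and $E_{d1}(e_1\wedge e_i)=-e_i\wedge e_d$ for $1<i<d$, the matrix of $A$ on $\bigwedge^2\R^d$ is then nonnegative off the diagonal. So $S$ preserves the positive orthant of that space, and Proposition \ref{cones} applies.
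\end{proof}

In the next three lemmas, $W\subset\bigwedge^k\R^d$ is a pointed and generating cone. The first one says that a supply of signed subsets forces an obstruction. Its last step is the familiar exchange of two fermions at a junction of a graph.

\begin{lemma}\label{junction}
Let $A\in\LL(W)$.
\begin{itemize}
\item[i)] If $k\in\{1,d-1\}$ and all $k$-subsets are signed, then $A$ satisfies {\rm(O)}.
\item[ii)] Let $2\le k\le d-2$. Suppose that for each $4$-subset $Q$ there is a $(k-2)$-subset $K$, disjoint from $Q$, such that $K\cup\{i,j\}$ is signed for all distinct $i,j\in Q$. Then $A$ satisfies {\rm(C)}.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=1$, choose signs with $\sigma_ie_i\in W$. Lemma \ref{rule} gives $\sigma_i\sigma_ja_{ij}\ge0$. For $k=d-1$ the space is dual to $\R^d$ and $A$ acts by $-A^\top$, so the inequalities are reversed.

For (ii), given $Q$ and $K$, define signs by $\sigma_{ij}\,e_K\wedge e_i\wedge e_j\in W$. Then $\sigma_{ji}=-\sigma_{ij}$. By Lemma \ref{rule}, if $i,j,l\in Q$ are distinct and $a_{ij}\ne0$, then
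\[\sigma_{il}\sigma_{jl}=\sigma_{li}\sigma_{lj}={\rm sign}\,a_{ij}.\]
The left side is symmetric in $i$ and $j$. As $Q$ is arbitrary, $a_{ij}a_{ji}\ge0$ for all $i\ne j$. So each edge of the undirected graph of $A$ has a well defined sign.

Suppose that some vertex has three neighbours, say that $4$ is adjacent to $1,2,3$. Take $Q=\{1,2,3,4\}$ and consider the sequence of ordered pairs
\[(1,2),\ (4,2),\ (3,2),\ (3,4),\ (3,1),\ (4,1),\ (2,1).\]
Each step moves one index along an edge and multiplies $\sigma$ by the sign of that edge. Each of the three edges is used twice. Hence $\sigma_{21}=\sigma_{12}$, a contradiction.
\end{proof}

We have two ways of obtaining signed subsets. One uses root vectors and the other uses only the controls.

\begin{lemma}\label{hopping}
Suppose that $\LL(W)$ contains $\pm H$, for a diagonal $H$ with distinct entries. Suppose also that it contains a nonzero multiple $X_{ij}$ of $E_{ij}$ for each arc $j\to i$ of a strongly connected directed graph on $\{1,\ldots,d\}$. Then every $k$-subset is signed.
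\end{lemma}

\begin{proof}
Each $X_{ij}$ has square zero on $\bigwedge^k\R^d$, so $X_{ij}=\lim_{t\to+\infty}t^{-1}e^{tX_{ij}}$ maps $W$ into itself.

Let $j\in I$ and $i\notin I$. We claim that some product of these operators takes $e_I$ to a nonzero multiple of $e_{(I\setminus\{j\})\cup\{i\}}$. Use induction on the length of a shortest path from $j$ to $i$, the case of one arc being clear. Let $l$ be an inner vertex of the path. If $l\notin I$, replace $j$ by $l$ and then $l$ by $i$. If $l\in I$, replace $l$ by $i$ and then $j$ by $l$. This proves the claim.

By Lemma \ref{produce}(i), the set $I$ of positions of the $k$ largest entries of $H$ is signed. Given $J$, take products $X$ and $Y$ of our operators with $Xe_I=ae_J$, $Ye_J=be_I$ and $ab\ne0$. Such a product sends each basis vector to a multiple of a basis vector, and it never sends two of them to nonzero multiples of the same one. Hence $XP_IY=abP_J$. Its square is a positive multiple of $P_J$ and maps $W$ into itself.
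\end{proof}

\begin{lemma}\label{powers}
Let $D$ be a real diagonal matrix with distinct entries. If $\LL(W)$ contains the span of the traceless parts of $D,D^2,\ldots,D^6$, then the subsets required in Lemma \ref{junction} are signed, for every $k$.
\end{lemma}

\begin{proof}
Number the coordinates so that the entries of $D$ are $t_1<\cdots<t_d$, and place $1,\ldots,d$ in this order on a circle. Let $I$ be a $k$-subset that is a union of at most three circular intervals. Its indicator function changes value at most six times from $1$ to $d$. So some polynomial $\phi$ of degree at most six is positive at $t_i$ for $i\in I$ and negative at the other $t_i$. Applying Lemma \ref{produce}(i) to the traceless part of $\phi(D)$, we see that $I$ is signed. This settles $k=1$ and $k=d-1$.

Let $2\le k\le d-2$ and $Q=\{q_1<q_2<q_3<q_4\}$. Let $J_l$ be the circular interval, possibly empty, strictly between $q_l$ and $q_{l+1}$, where $q_5=q_1$.

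If $k-2\le|J_1|$, take for $K$ an interval of size $k-2$ in $J_1$. If $|J_1|<k-2\le|J_1|+|J_2|$, take for $K$ the union of $J_1$ with the interval of $J_2$ that is adjacent to $q_3$ and has size $k-2-|J_1|$. Then either $K$ is at most one interval, or it consists of two intervals and each of $q_1,q_2,q_3$ is adjacent to it. Every pair in $Q$ contains one of $q_1,q_2,q_3$. So each $K\cup\{i,j\}$ is a union of at most three intervals.

In the remaining case, $d-k-2<|J_3|+|J_4|$. The same construction, with $J_3$ and $J_4$, gives a set $K'$ of size $d-k-2$. Take for $K$ the complement of $K'\cup Q$. The complement of a union of at most three circular intervals is again such a union, so the proof is complete.
\end{proof}

Two vertices of a convex polygon are \textbf{antipodal} if some linear function attains its maximum on the polygon only at one of them, and its minimum only at the other. We can now state the criterion.

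\begin{theorem}\label{signs}
Consider the system (\ref{bil}) with $d\ge3$, traceless matrices and diagonal controls. Assume one of the following.
\begin{itemize}
\item[a)] The points $b_1,\ldots,b_d$ in (\ref{points}) are the vertices of a convex $d$-gon without parallel sides, and $a_{ij}\ne0$ whenever $b_i$ and $b_j$ are antipodal.
\item[b)] The span of the controls contains the traceless parts of $D,D^2,\ldots,D^6$, where $D$ is real diagonal with distinct entries. The drift is arbitrary.
\end{itemize}
Then the system is controllable if and only if $A$ is not obstructed. In particular, if (a) holds and all off-diagonal entries of $A$ are nonzero, the system is controllable if and only if neither $A$ nor $-A$ has an invariant orthant.
\end{theorem}

\begin{proof}
We first check the rank condition. In case (a), let a linear function turn through a full circle, and follow the pair of vertices at which it is largest and smallest. There are no parallel sides, so only one vertex of the pair changes at a time. Every vertex occurs. Hence the antipodal pairs form a connected graph on $\{1,\ldots,d\}$. For each such pair, in either order, some $H\in\mathfrak h$ has its largest entry only at $i$ and its smallest only at $j$. As in Lemma \ref{produce}(ii), $a_{ij}E_{ij}$ is a limit of positive multiples of ${\rm Ad}(e^{tH})A$. These elements therefore lie in the Lie algebra of the system, and they generate $\mathfrak{sl}(d,\R)$.

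In case (b), the numbers $t_i-t_j$ and $t_i^2-t_j^2$ determine the ordered pair $(i,j)$, $i\ne j$. So the roots have distinct nonzero restrictions to $\mathfrak h$, and the Lie algebra of the system contains every $a_{ij}E_{ij}$, $i\neq j$. The rank condition thus holds unless $A$ satisfies (R).

By Lemma \ref{necessary}, an obstructed drift gives a noncontrollable system. Conversely, let $A$ be irreducible and let the system be noncontrollable. By Proposition \ref{cones} there is an invariant cone $W$ in some $\bigwedge^k\R^d$, and it is pointed and generating. In case (a), $\LL(W)$ contains $a_{ij}E_{ij}$ for all antipodal pairs, and $\mathfrak h$ contains a matrix with distinct entries. So Lemma \ref{hopping} applies. In case (b), Lemma \ref{powers} applies. In both cases Lemma \ref{junction} gives (O) or (C).

Finally, a matrix with nonzero off-diagonal entries is irreducible. It can satisfy (C) only if $d=3$, and then it satisfies (O).
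\end{proof}

\begin{remark}
Each of the properties {\rm(R)}, {\rm(O)} and {\rm(C)} can be tested in $O(d^2)$ steps by a search in the graph of $A$. Hypothesis (b) includes the case in which the controls span all traceless diagonal matrices. We do not know whether six is the least exponent for which (b) works.
\end{remark}

With one input the signs do not decide controllability, as Proposition \ref{sharp} and the next theorem show. But the list of obstructed sign patterns is still complete.

\begin{theorem}\label{oneinput}
Let $B={\rm diag}(t_1,\ldots,t_d)$ be traceless, with $d\geq 3$ and the differences $t_i-t_j$, $i\ne j$, all distinct. Let $M=(m_{ij})\in\mathfrak{sl}(d,\R)$. There is a traceless $A$ with the same sign pattern as $M$ for which $\dot x=(A+uB)x$ is controllable if and only if $M$ is not obstructed. In that case one can take
\[A_r=\big(m_{ij}e^{-r(t_i-t_j)^2}\big)\]
for any sufficiently large $r$.
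\end{theorem}

\begin{proof}
Being obstructed depends only on the sign pattern. By the assumption on $B$, the rank condition holds for every irreducible drift. So necessity follows from Lemma \ref{necessary}.

Let $M$ be not obstructed, and suppose that $A_r$ gives a noncontrollable system for a sequence $r\to\infty$. Passing to a subsequence, we have invariant cones $W_r$ in a fixed $\bigwedge^k\R^d$ whose intersections with the unit ball converge in the Hausdorff metric. The limit defines a closed convex cone $W$. It contains a unit vector and lies in a half-space, because each $W_r$ does. Moreover, if $X_r\in\LL(W_r)$ and $X_r\to X$, then $X\in\LL(W)$.

Fix $i\ne j$ and put $\xi=t_i-t_j$. The matrix $e^{-r\xi^2}{\rm Ad}(e^{2r\xi B})A_r$ belongs to $\LL(W_r)$, and its $(p,q)$ entry is $m_{pq}e^{-r(t_p-t_q-\xi)^2}$. So it converges to $m_{ij}E_{ij}$. Thus $\LL(W)$ contains $\pm B$, all the matrices $m_{ij}E_{ij}$ with $i\neq j$, and their sum $M'$. Since $M$ is irreducible, these generate $\mathfrak{sl}(d,\R)$, and $W$ is pointed and generating. By Lemmas \ref{hopping} and \ref{junction}, $M'$ satisfies (O) or (C). Then so does $M$, a contradiction.
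\end{proof}

\section{Examples}

We first apply the criterion to the system of \cite{CCSV}. The other two examples show what happens without general position and without convex position.

\begin{example}\rm
Let $B_1={\rm diag}(4,1,-2,-3)$, $B_2=B_1^2-\frac{15}2I$ and
\[A=\left[\begin{array}{cccc}0&2&a&-1\\2&0&2&b\\a&2&0&2\\-1&b&2&0\end{array}\right].\]
For $a=b=0$, the pair $(A,B_1)$ is the counterexample to Sachkov's question given in \cite{CCSV}. This drift satisfies (C), so no additional diagonal controls make the system controllable.

The points $b_i$ lie on a parabola, and the sides of their quadrilateral have the distinct slopes $5,-1,-5,1$. The product $a_{12}a_{23}a_{34}a_{41}$ is negative, so (O) fails for all $a,b$. By Theorem \ref{signs}, the system with the two controls $B_1,B_2$ is controllable whenever $ab\ne0$.
\end{example}

\begin{example}\rm
Write the points of $\R^4$ as $(x,y)\in\R^2\times\R^2$. Let $A$ be a traceless matrix with nonzero off-diagonal entries that is close to
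\[A^0=\left[\begin{array}{cc}J&I\\I&J\end{array}\right],\qquad J=\left[\begin{array}{cc}0&-1\\1&0\end{array}\right].\]
Take either the single control ${\rm diag}(2,1,-2,-1)$, or the two controls ${\rm diag}(1,0,-1,0)$ and ${\rm diag}(0,1,0,-1)$, for which the points $b_i$ form a square. The controls preserve $x^\top y$, and the derivative of this form along $A^0$ is $|x|^2+|y|^2$. The derivative remains positive definite along $A$, so the system is not controllable.

Suppose that $S$ or $S^{-1}$ preserves a cone $W\subset\R^4$. Then $W\cap-W$ is a proper coordinate subspace invariant under $A$, so $W$ is pointed. By Brouwer's theorem, $e^{tA}$ has a real eigenvector for every $t>0$. This fails for small $t$, since the eigenvalues of $A$ are close to $\pm1\pm i$. Thus Theorem \ref{main}(ii) is false for one input. Also, parallel sides cannot be allowed in Theorem \ref{main}(ii) or in Theorem \ref{signs}(a).
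\end{example}

\begin{example}\rm
Take two controls such that $b_1,\ldots,b_l$, with $3\le l<d$, are the vertices of a convex polygon and the other $b_j$ lie in its interior. For $j>l$ write $b_j=\sum_{i\le l}\theta_{ji}b_i$, with $\sum_i\theta_{ji}=1$ and all $\theta_{ji}\ge\theta>0$. Put
\[g_j(x)=\prod_{i\le l}x_i^{\theta_{ji}},\qquad\Omega=\{x;\ x_i>0\mbox{ for }i\le l,\ |x_j|\le g_j(x)\mbox{ for }j>l\}.\]
The flows of the controls preserve $\Omega$. Let $A$ be traceless and within $\epsilon$ of the matrix that has entries $1$ at the off-diagonal positions of the upper left $l\times l$ block and $0$ elsewhere.

For $x\in\Omega$, let $x_-$ and $x_+$ be the least and the greatest of $x_1,\ldots,x_l$. Then $x_-\le g_j(x)\le x_+$. Along $A$ we have $\dot x_i\ge-O(\epsilon)x_+$ for all $i\le l$, and $\dot x_i\ge(1-O(\epsilon))x_+$ when $x_i=x_-$. For small $\epsilon$ it follows that $x_-$ increases and that, for $j>l$,
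\[\dot g_j\ge(\theta-O(\epsilon))\,g_j\,\frac{x_+}{x_-}\ge(\theta-O(\epsilon))\,x_+>|\dot x_j|.\]
So ${\rm cl}\,\Omega$ is an invariant cone, and the system is not controllable.

We can choose $A$ with all off-diagonal entries nonzero and $a_{1d}a_{d1}<0$, and then it is not obstructed. Together with Theorem \ref{signs}, this determines the range of Sachkov's test for two controls in general position. The test is correct for all drifts with nonzero off-diagonal entries if and only if the points $b_i$ are in convex position.
\end{example}

\end{document}
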